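# A Three-Point Proof of the Uniqueness of the α-Divergence on Positive Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amari's uniqueness theorem concerns the positive measures on a finite set. It says that the f-divergences which are also decomposable Bregman divergences, in some representation, are exactly the positive multiples of the α-divergences. This paper gives a short proof. Three values of the representation function are always affinely dependent, and this yields a linear relation among three dilates of f. Differentiating it twice gives the equation $uf''(u)=\lambda+cf'(u)$, which determines f. The proof does not differentiate the unknown representation, and it has no cases depending on α. We assume only that f is finite, convex, zero at 1, and positive elsewhere. The argument extends to nondecomposable Bregman divergences whose representation has as many components as the set has points.**

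***Index Terms*—α-divergence, affine dependence, Bregman divergence, f-divergence, information geometry, positive measure.**

## I. Introduction

Fitting a model or forming a cluster requires a measure of how far one point lies from another. Two families of such measures are in common use. The f-divergences of Csiszár [2] and of Ali and Silvey [3] do not increase when outcomes are merged. The Bregman divergences [4] have a dually flat geometry with a Pythagorean theorem [5]. It is natural to ask which divergences belong to both families.

For probability distributions, with the probabilities themselves as coordinates, only multiples of the Kullback–Leibler (KL) divergence do. This goes back to Csiszár [6], and Jiao *et al.* [7] proved it for every alphabet size $n\ge2$.

The answer changes when the total mass is free and nonlinear coordinates are allowed. Let

$$\mathcal M=\{\boldsymbol x=(x_1,\dots,x_n): x_i>0\}$$

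be the space of positive measures on $n\ge1$ points. Amari [1] showed that the f-divergences on $\mathcal M$ which are decomposable Bregman divergences are, up to scale, the α-divergences; see also [8, Ch. 4]. We give a simpler proof of this theorem.

The proof in [1] separates the two arguments of the divergence, takes logarithms, and solves the resulting functional equation in three unknown functions. It differentiates the unknown coordinates, and one of its steps needs a small repair (see Section IV). A second route, implicit in [1, Sec. V], uses the fact that a smooth Bregman divergence is determined by the geometry it induces. That route needs third derivatives and the theory of dual connections [5]. Scale invariance also singles out power functions in related characterizations [6], [9], as it does in the classical theory of means [10, Ch. III].

Our proof evaluates the divergence at three points and takes one affine combination. The unknown coordinates and the unknown potential are thereby reduced to two numbers. Two derivatives of $f$ eliminate those numbers and leave a first-order linear equation for $f'$.

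The ingredients are known. The affine combination is the centroid identity for Bregman divergences of Banerjee *et al.* [11], used here with weights of either sign. Chodrow [12] and Heskes [13] characterize Bregman divergences by identities of this kind. Deriving smoothness and then a differential equation from a linear relation is a classical method for functional equations [14]. Our contribution is to apply these ideas to Amari's theorem.

Sections II and III define the two classes and check that each α-divergence belongs to both. Section IV proves uniqueness, and Section V removes decomposability.

## II. f-Divergence

### A. f-Divergence in $\mathcal M$

Throughout, $f:(0,\infty)\to\mathbb R$ is a convex function with

$$f(1)=0,\qquad f(u)>0\quad\text{for }u\ne1. \tag{1}$$

Its f-divergence is

$$D_f[\boldsymbol x:\boldsymbol y]=\sum_{i=1}^n x_i\,f\!\left(\frac{y_i}{x_i}\right). \tag{2}$$

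Condition (1) says exactly that $D_f$ vanishes when $\boldsymbol x=\boldsymbol y$ and is positive otherwise. It holds for the *standard* convex functions of [1], namely those with $f(1)=f'(1)=0$ and $f''(1)=1$. We do not assume that $f$ is differentiable.

### B. α-Divergence

For real $c$, put

$$\ell_c(u)=\int_1^u s^{c-1}\,ds. \tag{3}$$

This is $(u^c-1)/c$ for $c\ne0$, and $\log u$ for $c=0$. For real $\alpha$, define $f_\alpha$ by

$$f_\alpha(1)=0,\qquad f_\alpha'=\ell_c,\qquad c=\frac{\alpha-1}{2}. \tag{4}$$

Since $f_\alpha''(u)=u^{c-1}$, this is a standard convex function. Its f-divergence is the α-divergence $D_\alpha$. Integration gives the familiar expressions

$$f_\alpha(u)=\begin{cases}\dfrac{4}{1-\alpha^2}\left(\dfrac{1-\alpha}{2}+\dfrac{1+\alpha}{2}\,u-u^{\frac{1+\alpha}{2}}\right), & \alpha\ne\pm1\\[2mm] u\log u-u+1, & \alpha=1\\ u-1-\log u, & \alpha=-1.\end{cases}$$

Thus $D_{-1}$ is the KL-divergence on $\mathcal M$, and $D_1$ is its dual. The proofs below use only (3) and (4).

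## III. Bregman Divergence

### A. Representation and Decomposability

Let $\psi$ be a differentiable convex function on an open convex set $V\subset\mathbb R^n$. Let $\boldsymbol r:\mathcal M\to V$ be any map, called the representation. Together they define the Bregman divergence

$$B[\boldsymbol x:\boldsymbol y]=\psi(\boldsymbol r(\boldsymbol x))-\psi(\boldsymbol r(\boldsymbol y))-\nabla\psi(\boldsymbol r(\boldsymbol y))\cdot\{\boldsymbol r(\boldsymbol x)-\boldsymbol r(\boldsymbol y)\}. \tag{5}$$

The class considered in [1] is the *decomposable* one, in which $r_i=k(x_i)$ and $\psi(\boldsymbol r)=\sum U(r_i)$. Then $B[\boldsymbol x:\boldsymbol y]=\sum b(x_i,y_i)$, where

$$b(x,y)=U(k(x))-U(k(y))-U'(k(y))\{k(x)-k(y)\}. \tag{6}$$

The function $k$ is monotone in [1], but we need no assumption on it.

### B. Every α-Divergence Is a Bregman Divergence

The following is the easy half of the theorem. The representation is the usual α-representation [1], [9], [15]. Comparing derivatives lets us treat all values of $\alpha$ at once.

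**Theorem 1:** For every real $\alpha$ and every $\lambda>0$, the divergence $\lambda D_\alpha$ is a decomposable Bregman divergence on $\mathcal M$. One may take $k$ smooth and strictly increasing, and $U$ smooth and strictly convex.

*Proof:* Since $U$ can be rescaled, we may assume $\lambda=1$. With $c$ as in (4), put $k=\ell_{-c}$. Let $U$ be an antiderivative of $\ell_{c+1}\circ k^{-1}$ on the range of $k$. Then $U'$ is strictly increasing, and $U'(k(y))=\ell_{c+1}(y)$. Differentiating (6) and substituting $s=y/v$, we obtain

$$\frac{\partial b}{\partial y}=y^c\{k(y)-k(x)\}=y^c\int_x^y s^{-c-1}\,ds=\int_1^{y/x}v^{c-1}\,dv=f_\alpha'\!\left(\frac yx\right).$$

So $b(x,y)$ and $xf_\alpha(y/x)$ have the same derivative in $y$. Both vanish at $y=x$, and hence they are equal. ∎

## IV. Uniqueness of the α-Divergence

**Theorem 2:** Let $f$ be a convex function satisfying (1). If $D_f$ is a decomposable Bregman divergence on $\mathcal M$, then $f=\lambda f_\alpha$ for some real $\alpha$ and some $\lambda>0$. If $f$ is standard, then $\lambda=1$.

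*Proof:* Setting all components but the first equal to 1 gives $xf(y/x)=b(x,y)$. In particular $b(1,\frac12)>0$, so $k(1)\ne k(\frac12)$. For each $u>0$ there is therefore a real $t$ with

$$k(1/u)=(1-t)\,k(1)+t\,k(\tfrac12). \tag{7}$$

Apart from the term $U(k(x))$, which does not involve $y$, expression (6) is affine in $k(x)$. Hence $b(1/u,y)-(1-t)\,b(1,y)-t\,b(\frac12,y)$ does not depend on $y$. That is,

$$\frac1u f(uy)=(1-t)f(y)+\frac t2 f(2y)+C\qquad\text{for all }y>0, \tag{8}$$

where $t$ and $C$ depend only on $u$. Differentiate twice in $y$, which is justified in the last paragraph:

$$f'(uy)=(1-t)f'(y)+tf'(2y), \tag{9}$$

$$uf''(uy)=(1-t)f''(y)+2tf''(2y). \tag{10}$$

Put $y=1$. By (1) and convexity, $f'(1)=0$ and $f'(2)>0$. So (9) gives $t=f'(u)/f'(2)$, and (10) becomes

$$uf''(u)=\lambda+cf'(u), \tag{11}$$

with the constants $\lambda=f''(1)$ and $c=\{2f''(2)-\lambda\}/f'(2)$.

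The function $\lambda\ell_c$ satisfies the same equation as $f'$, because $u\ell_c'(u)=u^c=1+c\,\ell_c(u)$. Thus $u^{-c}(f'-\lambda\ell_c)$ has derivative zero, and it vanishes at $u=1$. Hence $f'=\lambda\ell_c$, and $\lambda>0$ because $f'(2)>0$. By (4), $f=\lambda f_\alpha$ with $\alpha=2c+1$.

It remains to justify the differentiations. Being convex, $f$ is differentiable almost everywhere, so it is differentiable at both $y_0$ and $2y_0$ for some $y_0$. By (8), it is then differentiable at $uy_0$ for every $u$, that is, everywhere. This gives (9). The function $f'$ is monotone, so it too is differentiable almost everywhere, by Lebesgue's theorem on monotone functions. The same argument, applied to (9), shows that $f'$ is differentiable everywhere. ∎

Theorems 1 and 2 together give Amari's theorem. The last paragraph of the proof can be omitted if $f$ is taken to be twice differentiable, as it is in the proof in [1].

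The proof also identifies the representation.

**Corollary:** In Theorem 2, $k$ is an affine function of the α-representation $\ell_{(1-\alpha)/2}$. In particular, if $k(x)=x$, then $D_f$ is a multiple of the KL-divergence.

*Proof:* For $u=1/x$ we found $t=\ell_c(1/x)/\ell_c(2)=-\ell_{-c}(x)/\ell_c(2)$. Insert this in (7). The function $\ell_{-c}$ is affine only for $c=-1$, that is, for $\alpha=-1$. ∎

*Remark:* In [1, eq. (55)], $xf(y/x)$ is identified with a product, up to terms that depend on one variable only. These terms are then omitted when differentiating in $y$. The term depending on $y$ survives that differentiation, however, and it cannot always be absorbed. For $\alpha=1$ the derivative is $\log y-\log x$, which is not a product of a function of $x$ and a function of $y$.

One can repair the step by differentiating in $x$ as well. With $k^*=U'\circ k$, this gives

$$yx^{-2}f''(y/x)=k'(x)\,k^{*\prime}(y).$$

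One must then assume or prove that these derivatives exist, and still solve a multiplicative functional equation. In (8) the same term cancels because the weights add up to 1, and neither $k$ nor $k^*$ appears.

## V. Nondecomposable Divergence

Decomposability was used only to obtain (8). Without it, (8) follows from an affine dependence among $n+2$ points in place of three. This extension is not needed for Amari's theorem.

**Theorem 3:** Let $f$ be a convex function satisfying (1). If $D_f$ has the form (5) for some map $\boldsymbol r:\mathcal M\to V\subset\mathbb R^n$, then $f=\lambda f_\alpha$ for some real $\alpha$ and some $\lambda>0$.

*Proof:* Put $\varphi_u(y)=f(uy)/u-f(y)$, so that (8) reads $\varphi_u=t\varphi_2+C$. The function $\varphi_2$ is not constant, since $\varphi_2(\frac12)<0<\varphi_2(1)$.

Fix $u>0$. Let $\boldsymbol 1=(1,\dots,1)$ and $\boldsymbol x^0=(1/u,1,\dots,1)$. For $1\le i\le n$, let $\boldsymbol x^i$ be $\boldsymbol 1$ with its $i$th component replaced by $\frac12$. Any $n+1$ vectors in $\mathbb R^n$ are linearly dependent, so there are $a_0,\dots,a_n$, not all zero, with

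$$\sum_{j=0}^n a_j\{\boldsymbol r(\boldsymbol x^j)-\boldsymbol r(\boldsymbol 1)\}=0.$$

By (5), the quantity

$$\sum_{j=0}^n a_j\{D_f[\boldsymbol x^j:\boldsymbol y]-D_f[\boldsymbol 1:\boldsymbol y]\}=a_0\varphi_u(y_1)+\sum_{i=1}^n a_i\varphi_2(y_i)$$

does not depend on $\boldsymbol y$. Varying $y_i$ shows that $a_i=0$ for $i\ge2$. If $a_0$ were zero, varying $y_1$ would give $a_1=0$ as well. Hence $a_0\ne0$, and (8) holds with $t=-a_1/a_0$. The rest of the proof of Theorem 2 applies unchanged. ∎

For smooth $f$, $\boldsymbol r$, and $\psi$, this conclusion can also be reached by the geometric route mentioned in Section I. Some restriction on the number of components is necessary. For $\alpha\ne\alpha'$, the f-divergence $D_\alpha+D_{\alpha'}$ is not a multiple of any α-divergence. Yet, by Theorem 1, it has the form (5) with a representation in $\mathbb R^{2n}$.

## VI. Concluding Remarks

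On positive measures, the uniqueness of the α-divergence reduces to the single relation (8). At $y=1$, its first two derivatives show that $f'(u)$ and $uf''(u)$ are affine functions of the same number $t$. They are therefore affinely related, and that relation is the differential equation of $f_\alpha$.

The proof varies each component of a measure freely, so it does not apply when the total mass is fixed at 1. We have not reproved the separate characterization of the KL-divergence among probability distributions, for which we refer to [6] and [7].
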